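# Inference after naive imputation in metabolomics with unknown missingness mechanisms and latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metabolite intensities are confounded by latent factors and tend to go missing when they are small. Rigorous methods for such data assume a known form for the missingness mechanism, because replacing missing values with a constant is thought to invalidate factor adjustment. We show that it does not invalidate tests, provided the factors are estimated from the imputed matrix and their number is set by a singular value threshold above the noise level. The resulting tests are asymptotically equivalent to oracle tests, detect effects of order $n^{-1/2}$ and control the false discovery rate. In contrast, the same regression on the *true* factors generically rejects almost every censored null metabolite. The guarantee holds for any bounded measurable dependence on the latent variables, with no condition on smoothness, rank or latent dimension. It requires the number of metabolites to be at least of the order of the sample size, and we prove that no method can avoid this requirement.

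## 1. Introduction

Untargeted mass spectrometry measures $p$ metabolites in $n$ samples, where $p$ and $n$ are often comparable. Two things complicate testing for association with a phenotype. Unobserved factors influence both the phenotype and the metabolites, and low intensities are less likely to be recorded.

McKennan, Ober and Nicolae [13] address both problems. They posit a missingness mechanism with a known link function, estimate its parameters using principal components as instruments, and recover the factors by inverse probability weighting. They regard imputation as an error to be avoided. Zhao et al. [20] refine this approach, again with a known link. They also prove that minimum imputation gives valid tests when the factors are not confounders, and argue that confounded data require proper treatment of the missing values.

The case against imputation is that it makes each metabolite a nonlinear function of the factors, which a linear adjustment cannot remove. However, the same nonlinearity creates new principal components. We therefore ask: *do the extra factors created by imputation repair the confounding that imputation introduces?* We prove that they do, in the following sense.

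(a) Imputing a constant and regressing on the principal components above the noise level gives asymptotically valid $P$ values and false discovery rate control, whatever the mechanisms are.

(b) Regressing the same data on the true factors generically gives a type I error rate that tends to one.

(c) A trimmed version also tolerates $o(p)$ large effects, without known control metabolites.

(d) In our model class, testing at the $n^{-1/2}$ scale is always possible if $\liminf p/n>0$, and can be impossible otherwise.

Existing guarantees for confounder adjustment assume finitely many factors that act linearly [12, 19] or through a known link [5]. For unknown nonlinear factor structures, Feng [7] obtains inference by local principal components analysis, assuming a fixed latent dimension, smoothness and rate conditions. Freeman and Weidner [8] approximate a smooth structure by a growing number of linear factors and derive convergence rates for a common slope. Du, Roeder and Wasserman [4] target an estimand defined by an estimated embedding, and bound its bias by the embedding error. Without smoothness, Chatterjee [3] proved that singular value thresholding estimates the mean matrix with error $o(1)$, whereas a test needs bias $o(n^{-1/2})$. To our knowledge, ours is the first result to reach that accuracy for latent confounders without smoothness, rank or rate conditions. The nearest idea we know is that balancing weights can have bias $o(n^{-1/2})$ without a smooth propensity score [10], but there the confounders are observed and the outcome regression lies in a specified class.

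Section 2 gives the model and Section 3 the procedure. Section 4 contains results (a) and (b), and Sections 5 and 6 contain (c) and (d). All proofs are in the Supplement.

## 2. Notation and problem set-up

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $H=I_n-n^{-1}1_n1_n^T$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not depend on $n$.

### 2.2. A model for the imputed data

The log-intensity of metabolite $g\in[p]$ in sample $i\in[n]$ is

$$y_{gi}=\mu_g+x_i\beta_g+c_i^T\ell_g+e_{gi},\tag{2.1}$$

where $x_i\in\mathbb R$ is the phenotype and $c_i\in\mathbb R^K$ is latent. The errors have densities $f_g$ and are independent of each other and of the $(x_i,c_i)$. Given these variables, the observation indicators $r_{gi}$ are independent Bernoulli$\{\pi_g(y_{gi})\}$. In [13], $\pi_g(y)=\Psi\{\alpha_g(y-\delta_g)\}$ with $\Psi$ known. Here $\pi_g$ is arbitrary. The analyst picks constants $a_g$, such as nominal detection limits, and forms the $p\times n$ matrix $W$ with rows $w_g^T$ and entries

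$$w_{gi}=r_{gi}y_{gi}+(1-r_{gi})a_g.\tag{2.2}$$

We work under the following more general assumption, in which $c_i$ may be infinite dimensional.

**Assumption 2.1.** The sample variables $z_i=(x_i,c_i)$ are i.i.d. with law $P$. Independently, the metabolite parameters $\theta_g=(\vartheta_g,b_g)$ are i.i.d. with law $\Pi$. Neither law depends on $n$. Given the $\sigma$-field $\mathcal F$ they generate, the $w_{gi}$ are independent, the law of $w_{gi}$ depends only on $(n,\theta_g,z_i)$, and

$$w_{gi}=m(\vartheta_g,c_i)+n^{-1/2}d_n(\theta_g,z_i)+\varepsilon_{gi}.\tag{2.3}$$

Further:

1. The function $m$ is fixed, bounded and measurable.
2. Given $\mathcal F$, $\varepsilon_{gi}$ has mean zero, variance $s_n(\theta_g,z_i)$ and sub-Gaussian norm at most $C$. Also $s_n\to s>0$ pointwise.
3. The $d_n$ are uniformly bounded and converge pointwise to $d(\theta,z)=b\,\dot m(\vartheta,z)$, where $b$ and $\dot m$ are bounded and $\mathbb E(b\mid\vartheta)=0$.
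4. $\mathbb Ex^2<\infty$ and $\mathbb E\operatorname{Var}(x\mid c)>0$.

Metabolite $g$ is *null* if $b_g=0$.

**Remark 2.1.** Some condition is needed to distinguish effects from loadings. Here it is $\mathbb E(b\mid\vartheta)=0$, which holds for centered effects drawn independently of the other parameters, as in the simulations of [13]. Any fraction of the metabolites may be non-null.

**Lemma 2.1.** *Consider (2.1) and (2.2) with $\beta_g=n^{-1/2}b_g$ and $\vartheta_g=(\mu_g,\ell_g,f_g,\pi_g,a_g)$, where the $z_i$ and $\theta_g$ are sampled as above. Suppose that*

- *$x,c,\mu,\ell,a,b$ are bounded, $\mathbb E(b\mid\vartheta)=0$ and $\mathbb E\operatorname{Var}(x\mid c)>0$;*
- *the errors are uniformly sub-Gaussian, with positive absolutely continuous densities satisfying $\int(1+|e|)|f_g'(e)|\,de\le C$;*
- *no $\pi_g$ vanishes almost everywhere.*

*Then Assumption 2.1 holds with $m=\varphi(\mu+c^T\ell)$ and $\dot m=x\varphi'(\mu+c^T\ell)$, where*

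$$\varphi(t)=a+\int(y-a)\pi(y)f(y-t)\,dy .$$

**Remark 2.2.** The lemma covers hard detection limits, for which inverse probability weighting is impossible. Its proof is unchanged if $\pi_g$ also depends on $c_i$, in which case the factors are not valid instruments.

Write (2.3) as $W=M+B+E$. The *noise level* $\tau_0$ is the infimum of the constants $t$ such that $\mathbb P(\|B+E\|\le t\sqrt n)\to1$. It is finite, because $\|B\|_F\le C\sqrt p$ and $\|E\|\le C(\sqrt n+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ [18, Theorem 4.4.5]. We only need an upper bound on $\tau_0$.

## 3. A road map of the procedure

**Algorithm 3.1.** Fix any $\tau>\tau_0$.

1. Let the $\hat K$ columns of $\hat C$ be the right singular vectors of $WH$ whose singular values exceed $\tau\sqrt n$.
2. Let $Q$ be the projection orthogonal to $1_n$ and $\hat C$. Set $v=Q(x_1,\dots,x_n)^T$ and $\hat e_g=Qw_g$.
3. Refer the following statistic to the standard normal distribution:
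$$t_g=\frac{v^Tw_g}{\big(\sum_iv_i^2\hat e_{gi}^2\big)^{1/2}}.$$

The procedure is not new. It is principal component adjustment [14] with the studentization of the generalised covariance measure [16]. As with the mechanism estimates in [13], the decomposition is computed once and serves every phenotype.

A heuristic suggests why it might succeed. Expand the centered function $m$ as $\sum_l\lambda_l\psi_l(\vartheta)\phi_l(c)$. After imputation this sum is typically infinite. If $p\asymp n$, Step 1 misses the terms with $\lambda_l\lesssim n^{-1/2}$. Their squared bias, averaged over metabolites, is of order

$$\sum_{l\text{ missed}}\lambda_l^2\{\mathbb E(x\phi_l)\}^2\lesssim n^{-1}\sum_{l\text{ missed}}\{\mathbb E(x\phi_l)\}^2=o(n^{-1})$$

by Bessel's inequality.

This is not a proof. There is no spectral gap at the threshold, and the singular vectors near it are inconsistent and depend on the noise in the metabolite being tested. Our proof does not estimate individual singular vectors. It shows instead, by a contraction argument, that the projection onto $\hat C$ annihilates a suitable class of random vectors.

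## 4. Testing with imputed data

### 4.1. Inference when the factors are estimated

Let $\xi(z)$ be the $L^2(P)$ projection of $x$ onto the space of mean-zero functions that are orthogonal to $m(\vartheta,\cdot)$ for almost every $\vartheta$. This space contains every $f$ with $\mathbb E(f\mid c)=0$. Hence $x-\xi$ is a function of $c$, and $\mathbb E\xi^2>0$. Define

$$\Delta(\theta)=\int d(\theta,z)\xi(z)\,dP,\qquad \sigma^2(\theta)=\int s(\theta,z)\xi(z)^2\,dP,$$

$$y_g^*=n^{-1/2}\sum_i\xi(z_i)\varepsilon_{gi}+\Delta(\theta_g),\qquad t_g^*=y_g^*/\sigma(\theta_g).$$

Up to $o_P(1)$, $y_g^*$ equals $n^{-1/2}\sum_i\xi(z_i)\{w_{gi}-m(\vartheta_g,c_i)\}$. This is the statistic of an oracle who knows the factors and each metabolite's nonlinear response to them.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $p/n\to\gamma\in(0,\infty)$. Then the following limits hold in probability.*

*(a) We have $\hat K/n\to0$ and*
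$$\frac1n\sum_i\{v_i-\xi(z_i)\}^2\to0,\qquad \frac1p\sum_g\big(n^{-1/2}v^Tw_g-y_g^*\big)^2\to0 .$$

*(b) For every $\epsilon>0$, $p^{-1}\#\{g:|t_g-t_g^*|>\epsilon\}\to0$.*

*(c) If $\Pi(\Delta\ne0)>0$, the Benjamini–Hochberg procedure [2] at level $q\in(0,1)$, applied to the two-sided $P$ values, has false discovery proportion tending to $q\,\Pi(b=0)$.*

*Moreover, for each fixed $g$, $t_g-\Delta(\theta_g)/\sigma(\theta_g)$ is asymptotically $N(0,1)$ and asymptotically independent of $\theta_g$.*

Since $\Delta=0$ when $b=0$, null $P$ values are asymptotically uniform.

### 4.2. Inference when the factors are known

We call a metabolite *censored* if $\pi_g(y)$ tends to $0$ as $y\to-\infty$ and to $1$ as $y\to\infty$. This includes every mechanism in [13].

**Theorem 4.2.** *In the setting of Lemma 2.1, suppose the errors are normal and metabolites are censored with positive probability. Suppose that for censored metabolites $(\mu,\ell)$ has a conditional density given $(f,\pi,a)$.*

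*(a) We have $\xi=x-\mathbb E(x\mid c)$ and*
$$\Delta(\theta)=b\int\operatorname{Var}(x\mid c)\,\varphi'(\mu+c^T\ell)\,dP .$$
*This is nonzero for almost every censored non-null metabolite.*

*(b) Suppose $\mathbb E(x\mid c)$ is not affine in $c$. If $\hat C$ in Algorithm 3.1 is replaced by the true factors $(c_1\cdots c_n)^T$, then $|t_g|\to\infty$ in probability for almost every censored metabolite, null or not.*

The objection to imputation is therefore correct for the true factors. For estimated factors, the censored metabolites act like the hidden units of a random neural network, with imputation supplying the activation function. Together they span all square-integrable functions of $c$, so linear adjustment becomes fully nonparametric.

## 5. Accommodating large effects

If some effects are large, the phenotype can itself become a principal component. To allow for this, suppose we observe a matrix $\tilde W$ that differs from $W$ in at most $k$ unknown rows, where $k\ge1$ is a known bound. The altered rows may depend on everything, subject only to $\|\tilde W-W\|=O_P(\sqrt{kn})$. This covers $k$ metabolites with arbitrary bounded $\beta_g$ in (2.1).

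Let $\|y\|_{(k)}$ be the Euclidean norm of $y$ after deleting its $k$ largest entries in absolute value. The next procedure combines trimming [15] with the penalty used in robust least squares [6].

**Algorithm 5.1.** Fix any $\tau>\tau_0$.

1. Run Steps 1 and 2 of Algorithm 3.1 on $\tilde W$ with threshold $\tau_n=(kn)^{1/4}$. Call the resulting contrast $v_0$.
2. Let $\tilde v$ minimize $\|\tilde Wv\|_{(k)}+\tau\sqrt n\,\|v-v_0\|$ over $v\perp1_n$.
3. Run Algorithm 3.1 on $\tilde W$ with threshold $\tau$, using $\tilde v$ in place of $v$.

**Theorem 5.1.** *Suppose Assumption 2.1 holds, $p/n\to\gamma\in(0,\infty)$ and $k=o(p)$. Then parts (b) and (c) of Theorem 4.1 hold for Algorithm 5.1.*

## 6. Determining how many metabolites are needed

If $\liminf p/n>0$, we can test any metabolite by applying Theorem 4.1 to a block of $\lfloor\gamma n\rfloor$ metabolites that contains it, for some small $\gamma>0$. The next result shows that this condition cannot be weakened under Assumption 2.1.

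**Theorem 6.1.** *Suppose $\liminf p/n=0$ and fix any $b_0>0$. There is a model satisfying Assumption 2.1, with $b$ uniform on $\{0,\pm b_0\}$ and $d_n=bx$, such that every sequence of tests $\phi_n(W,x_1,\dots,x_n)\in[0,1]$ satisfies*

$$\liminf_{n\to\infty}\big|\mathbb E(\phi_n\mid b_1=b_0)-\mathbb E(\phi_n\mid b_1=0)\big|=0 .$$

The tests may use full knowledge of $P$, $\Pi$ and $m$. The construction has infinitely many factors, so fewer metabolites may suffice in smooth finite-dimensional submodels.

## 7. Discussion

When metabolites are about as numerous as samples, the missingness mechanisms need not be modelled in order to test for association. The choice of $\hat K$ matters, since the components beyond the $K$ biological factors are what remove the bias.

The results have several limitations.

- They concern tests. The coefficient in the imputed regression is distorted by $\varphi'$, so estimating $\beta_g$ on the log-intensity scale still calls for methods such as those in [13, 20].
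- The limits are for a fixed model and come without a rate. They do not justify Bonferroni-level tail probabilities, and we have not studied finite-sample behavior.
- The imputed values are fixed rather than sample minima, and metabolites are independent given the latent variables.
- We do not cover a non-vanishing fraction of order-one effects.
- The objective in Algorithm 5.1 is not convex, and Theorem 5.1 concerns its global minimizer. Algorithm 3.1 needs only one singular value decomposition.

---

# Supplemental material

## S1. Notation

Sections S1–S5 take Assumption 2.1 and $p/n\to\gamma$ as given. We fix $\tau_1\in(\tau_0,\tau)$. Subtracting a constant from each row of $W$ and $M$ changes no statistic, so we assume $\int m(\vartheta,c)\,dP=0$.

**Vectors.** We index vectors in $\mathbb R^{p+n}$ by the metabolites and samples together. Index $u$ has type $\omega_u$, equal to $\theta_u$ or $z_u$. Let $\nu=\gamma\Pi+P$ on the disjoint union of the two type spaces. Functions defined on one side are extended by zero. Kernels in $(\theta,z)$ are extended symmetrically, and by zero on pairs from the same side. Put

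$$[f]=\{f(\omega_u)\}_u,\qquad\langle h,h'\rangle_n=n^{-1}h^Th',\qquad \|h\|_n^2=\langle h,h\rangle_n .$$

We write $h\approx h'$ if $\|h-h'\|_n\to0$ in probability.

**Matrices.** The dilation of a $p\times n$ matrix $A$ is
$$n^{-1/2}\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
Let $\mathcal M_0,\mathcal B,\mathcal E$ be the dilations of $M,B,E$. Let $\mathcal J=\operatorname{diag}(I_p,H)$ and

$$\mathcal M=\mathcal J\mathcal M_0\mathcal J,\qquad\mathcal N=\mathcal J(\mathcal B+\mathcal E)\mathcal J,\qquad\mathcal W=\mathcal M+\mathcal N .$$

Then $\mathcal W$ is the dilation of $WH$. We have $\|\mathcal B\|_F\le C$, $\|\mathcal M_0\|\le C\sqrt n$ and $\|\mathcal E\|=O_P(1)$. Also $\|\mathcal N\|\le\tau_1$ with probability tending to one.

**Operators.** Let $T,D,S$ be the integral operators on $L^2(\nu)$ with kernels $m,d,s$. Let $\iota$ be the indicator of the sample side, so that $T\iota=0$. Since $T$ is self-adjoint,

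$$L^2(\nu)=\mathcal R\oplus\mathcal K\oplus\mathbb R\iota,\qquad\mathcal R=\overline{\operatorname{Im}T},\quad\mathcal K=\ker T\cap\iota^\perp .$$

The function $\xi$ is the projection of $x$ onto $\mathcal K$. Also $\Delta=D\xi$ belongs to $\mathcal K$, because $\mathbb E(b\mid\vartheta)=0$. Note that $\mathcal J[f]\approx[f]$ whenever $f\perp\iota$.

We use two elementary facts.

**(F1)** If kernels $\kappa_n$ converge to $\kappa$ in $L^2(\Pi\times P)$ and $f\in L^2(\nu)$, then

$$\Big\{n^{-1}\sum_{u'}\kappa_n(\omega_u,\omega_{u'})f(\omega_{u'})\Big\}_u\approx\Big[\int\kappa(\cdot,\omega)f(\omega)\,d\nu\Big].$$

For a fixed kernel of finite rank this is the law of large numbers. The general case follows by approximation, since the matrix $\{n^{-1}\kappa(\omega_u,\omega_{u'})\}$ has expected squared Frobenius norm $2(p/n)\|\kappa\|_{L^2(\Pi\times P)}^2$.

**(F2)** For each $\epsilon>0$, both $M$ and $B$ have $o_P(n)$ singular values above $\epsilon\sqrt n$.

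For $B$, use $\|B\|_F^2\le Cp$. For $M$, approximate $m$ by a kernel of rank $j$ with squared $L^2$ error $\epsilon_j\to0$. The expected number of such singular values is then at most $j+p\epsilon_j/\epsilon^2$.

## S2. The action of the noise matrix

We expand over self-avoiding paths, a device familiar from random matrix theory and message passing [1, 17]. For bounded $f_0,\dots,f_{j-1}$ and $f_j\in L^2(\nu)$, define

$$Z(f_0,\dots,f_j)_u=\sum f_0(\omega_{u_0})\,\mathcal E_{u_0u_1}f_1(\omega_{u_1})\cdots\mathcal E_{u_{j-1}u_j}f_j(\omega_{u_j}),$$

where the sum is over distinct $u_0=u,u_1,\dots,u_j$. Thus $Z(f)=[f]$ and $Z(1,f)=\mathcal E[f]$. A *noise vector* is a fixed finite linear combination of such vectors with $j\ge1$.

**Lemma S2.1.**

*(a) If $\zeta$ is a noise vector, then $\mathbb E(\zeta\zeta^T\mid\mathcal F)\preceq C_nI$ for some $\mathcal F$-measurable $C_n=O_P(1)$.*

*(b) For $j\ge1$,*
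$$\mathcal EZ(f_0,\dots,f_j)\approx Z(1,f_0,\dots,f_j)+Z(f_1\cdot Sf_0,f_2,\dots,f_j).$$

*Proof.* Expectations are conditional on $\mathcal F$. Products of entries of $\mathcal E$ over different sets of distinct edges are orthogonal. An edge set determines a self-avoiding path up to reversal. Hence for any fixed vector $h$,

$$\mathbb E\{h^TZ(f_0,\dots,f_j)\}^2\le Cn^{-j}(n+p)^{j-1}\|h\|^2\sum_uf_j(\omega_u)^2\le C\|h\|^2\,\|[f_j]\|_n^2 .$$

This proves (a).

For (b), coordinate $u$ of the left side is a sum over self-avoiding paths $(u_0,\dots,u_j)$, with each term multiplied by $\mathcal E_{uu_0}$. Paths that avoid $u$ give $Z(1,f_0,\dots,f_j)_u$. Paths with $u_0=u$ contribute zero.

Suppose $u=u_l$ with $l\ge2$. Each term then involves $j+1$ distinct edges, and each edge set arises from at most $(j+1)!$ paths. The second moments of these contributions, summed over $u$, are at most

$$Cn^{-j-1}(n+p)^j\sum_{u'}f_j(\omega_{u'})^2=O_P(1).$$

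The corresponding vector is therefore $\approx0$.

It remains to treat $u=u_1$. These paths contribute

$$A_uZ(f_1,\dots,f_j)_u-\sum_{l=2}^jR_u^{(l)},\qquad A_u=\sum_{u'}\mathcal E_{uu'}^2f_0(\omega_{u'}).$$

Here $R_u^{(l)}$ is the sum over $(u_1=u,u_2,\dots,u_j)$ that defines $Z(f_1,\dots,f_j)_u$, with each term multiplied by $\mathcal E_{uu_l}^2f_0(\omega_{u_l})$.

If $j=2$, then $|R_u^{(2)}|\le C\sum_{u'}|\mathcal E_{uu'}|^3|f_2(\omega_{u'})|$. Its second moment is at most $Cn^{-1}\|[f_2]\|_n^2$ by Minkowski's inequality. If $j\ge3$, condition also on row $u$ of $\mathcal E$ and apply the orthogonality above to the paths $(u_2,\dots,u_j)$. Since $\mathbb E(\mathcal E_{uu_2}^2\mathcal E_{uu_l}^4)\le Cn^{-3}$, the second moment of $R_u^{(l)}$ is at most $Cn^{-2}\|[f_j]\|_n^2$. So $R^{(l)}\approx0$ in both cases.

Finally, $\mathbb E(A_u-\mathbb EA_u)^4\le Cn^{-2}$, which gives $\max_u|A_u-\mathbb EA_u|=o_P(1)$. The vector with entries $\mathbb EA_u-Sf_0(\omega_u)$ is uniformly bounded, $\mathcal F$-measurable and $\approx0$ by (F1). Its entrywise product with $Z(f_1,\dots,f_j)$ is $\approx0$, by (a) if $j\ge2$ and by truncating $f_1$ if $j=1$. We may therefore replace $A_u$ by $Sf_0(\omega_u)$, which proves (b). ∎

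By (a), every noise vector satisfies $\|\zeta\|_n=O_P(1)$, $\mathcal B\zeta\approx0$, $\mathcal J\zeta\approx\zeta$ and $\langle\zeta,[f]\rangle_n=o_P(1)$ for $f\in L^2(\nu)$.

## S3. The asymptotic behavior of the estimated factors

Consider sequences of random vectors $h$ with $\|h\|_n=O_P(1)$.

- Call $h$ *strong* if $h\approx\mathcal Mh^\circ$ for some $h^\circ\approx0$.
- Call $h$ *weak* if $h\approx h'$ for some $h'$ with $\mathcal Mh'\approx0$.

Strong and weak vectors are asymptotically orthogonal, since $\langle\mathcal Mh^\circ,h'\rangle_n=\langle h^\circ,\mathcal Mh'\rangle_n$. Let $\mathcal H$ be the class of all $h\approx[f]+\zeta$, where $f\in\mathcal K$ and $\zeta$ is a noise vector.

**Lemma S3.1.** *If $f\in\mathcal R$, then $[f]$ is strong. Every $h\in\mathcal H$ is weak.*

*Proof.* If $f=T\tilde f$, we may take $\tilde f\perp\iota$. Then (F1) gives

$$[f]\approx\mathcal M(n^{-1/2}[\tilde f]),\tag{S3.1}$$

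so $[f]$ is strong. For general $f\in\mathcal R$, choose $T\tilde f_j\to f$ and let $j$ grow sufficiently slowly with $n$.

Now let $h=[f]+\zeta$ with $f\in\mathcal K$. Take the singular value expansion $m=\sum_l\lambda_l\psi_l\phi_l$ with $\lambda_l>0$, so that $\psi_l,\phi_l\in\mathcal R$. Let $m_j$ be the remainder after $j$ terms, and let $\mathcal M_j$ be the dilation of its matrix. By Bessel's inequality and Parseval's identity,
$$\rho_j(\omega)=\int m_j(\omega',\omega)^2\,d\nu(\omega')$$
is uniformly bounded and decreases to zero almost everywhere.

Suppose the operator with kernel $m_j$ annihilates $\tilde f\in L^2(\nu)$. Given $\omega_u$, coordinate $u$ of $\mathcal M_j[\tilde f]$ is then a sum of independent centered terms. Hence

$$\mathbb E\|\mathcal M_j[\tilde f]\|_n^2\le C\int\rho_j\tilde f^2\,d\nu.\tag{S3.2}$$

This applies to $f$, to $\iota$, and to $\psi_l,\phi_l$ for $l\le j$. Lemma S2.1(a) gives

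$$\mathbb E(\|\mathcal M_j\zeta\|_n^2\mid\mathcal F)\le C_nn^{-1}\|\mathcal M_j\|_F^2,\qquad\mathbb E\big(n^{-1}\|\mathcal M_j\|_F^2\big)\le C\int\rho_j\,d\nu.\tag{S3.3}$$

Let $h^{(j)}$ be the least squares residual of $h$ on $[\iota]$ and $[\psi_l],[\phi_l]$, $l\le j$. The normalized Gram matrix has a nonsingular limit, and the inner products with $h$ tend to zero. The coefficients are therefore $o_P(1)$. Thus $h^{(j)}\approx h$, and exact orthogonality together with (S3.2) gives

$$\mathcal Mh^{(j)}=\mathcal J\mathcal M_jh^{(j)}\approx\mathcal J\mathcal M_jh .$$

By (S3.2), (S3.3) and dominated convergence,
$$\lim_j\limsup_n\mathbb P(\|\mathcal M_jh\|_n>\epsilon)=0\quad\text{for every }\epsilon>0.$$
Take $h'=h^{(j)}$ with $j$ growing sufficiently slowly, or with $j$ equal to the rank of $m$ if that is finite. ∎

**Lemma S3.2.** *If $h\in\mathcal H$, then $\mathcal Nh=h_1+h_s$, where $h_1\in\mathcal H$, $h_s$ is strong, and $\|h_1\|_n\le\tau_1\|h\|_n+o_P(1)$.*

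*Proof.* Let $h\approx[f]+\zeta$. Then $\mathcal Jh\approx h$, and $\mathcal Bh\approx[Df]$ by (F1). Together with Lemma S2.1(b), this gives $(\mathcal B+\mathcal E)\mathcal Jh\approx[\tilde f]+\tilde\zeta$ for some $\tilde f\in L^2(\nu)$ and noise vector $\tilde\zeta$.

Applying $\mathcal J$ removes the component of $\tilde f$ along $\iota$. Let $h_s$ be the vector of values of its component in $\mathcal R$, and let $h_1=\mathcal Nh-h_s\in\mathcal H$. These two vectors are asymptotically orthogonal by Lemma S3.1. So $\|h_1\|_n\le\|\mathcal Nh\|_n+o_P(1)$, and the bound follows. ∎

Let $\mathcal P$ be the spectral projection of $\mathcal W$ for the eigenvalues outside $[-\tau,\tau]$. It is block diagonal, and its sample block is the projection onto $\hat C$.

**Lemma S3.3.** *If $h_s$ is strong, then $\mathcal Ph_s\approx h_s$. If $h\in\mathcal H$, then $\mathcal Ph\approx0$.*

*Proof.* Since $\|\mathcal N\|=O_P(1)$, a strong vector satisfies $h_s\approx\mathcal Wh^\circ$ with $h^\circ\approx0$. The first claim follows from $\|(I-\mathcal P)\mathcal W\|\le\tau$.

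Let $\mathcal G$ be the inverse of $\mathcal W$ on the range of $\mathcal P$, and zero on its complement. Then $\|\mathcal G\|\le1/\tau$, $\mathcal G\mathcal W=\mathcal P$ and $\mathcal G\mathcal P=\mathcal G$. For strong $h_s$ we have $\mathcal Gh_s\approx\mathcal Ph^\circ\approx0$.

Let $h\in\mathcal H$, and choose $h'\approx h$ with $\mathcal Mh'\approx0$. With $h_1$ from Lemma S3.2,

$$\mathcal Ph\approx\mathcal G\mathcal Wh'\approx\mathcal G\mathcal Nh\approx\mathcal Gh_1=\mathcal G\mathcal Ph_1 .$$

Hence $\|\mathcal Ph\|_n\le\tau^{-1}\|\mathcal Ph_1\|_n+o_P(1)$. Because $h_1\in\mathcal H$, the argument can be repeated. After any fixed number $j$ of steps,

$$\|\mathcal Ph\|_n\le(\tau_1/\tau)^j\|h\|_n+o_P(1).$$

Since $\tau_1<\tau$ and $j$ is arbitrary, $\mathcal Ph\approx0$. ∎

## S4. The asymptotic distribution of the test statistics

We identify vectors in $\mathbb R^n$ or $\mathbb R^p$ with their extensions by zero. The following lemma handles the standard errors for both algorithms.

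**Lemma S4.1.** *Suppose $\tilde W$ differs from $W$ in $o(n)$ rows. Compute $\hat K$ and $\hat e_g$ from $\tilde W$ with threshold $\tau$. Then $\hat K=o_P(n)$, and for any $v\approx[\xi]$,*

$$\frac1p\sum_g\Big\{\Big(n^{-1}\sum_iv_i^2\hat e_{gi}^2\Big)^{1/2}-\sigma(\theta_g)\Big\}^2=o_P(1).$$

*Proof.* With probability tending to one, $\|B+E\|\le\tau_1\sqrt n$. Weyl's inequality and (F2) then give $\hat K=o_P(n)$.

The matrix $F=\tilde WQ-E$ has norm $O_P(\sqrt n)$, because $\|\tilde WQ\|\le\tau\sqrt n$. It differs from $M+B$ by a matrix of rank $o_P(n)$. By (F2), it has $o_P(n)$ singular values above $\epsilon\sqrt n$ for each $\epsilon>0$. Hence $\|F\|_F^2=o_P(n^2)$.

Put $\kappa_i=p^{-1}\sum_gF_{gi}^2$. Then $\max_i\kappa_i=O_P(1)$ and $n^{-1}\sum_i\kappa_i=o_P(1)$. Writing $\xi_i=\xi(z_i)$,

$$\frac1{np}\sum_{g,i}(v_i\hat e_{gi}-\xi_i\varepsilon_{gi})^2\le\frac{2\tau^2n}p\|v-[\xi]\|_n^2+\frac2n\sum_i\xi_i^2\kappa_i=o_P(1),$$

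where the last term is handled by truncating $\xi$.

Given $\theta_g$, the variables $\xi_i^2\varepsilon_{gi}^2$ are i.i.d. and uniformly integrable, with mean tending to $\sigma^2(\theta_g)$. Their average therefore converges to $\sigma^2(\theta_g)$ in $L^1$. The triangle inequality completes the proof. ∎

**Proof of Theorem 4.1.** We have $v=(I-\mathcal P)\mathcal J[x]$, and $\mathcal J[x]\approx[\xi]+[f]$ for some $f\in\mathcal R$. Lemmas S3.1 and S3.3 give $v\approx[\xi]$.

Choose $h'\approx[\xi]$ with $\mathcal Mh'\approx0$. Then

$$\mathcal Wh'\approx\mathcal N[\xi]\approx Z(1,\xi)+[\Delta]=y^*,\tag{S4.1}$$

and $y^*\in\mathcal H$ because $\Delta\in\mathcal K$. Since $\|\mathcal W(I-\mathcal P)\|\le\tau$, Lemma S3.3 yields

$$\mathcal Wv=\mathcal W(I-\mathcal P)v\approx(I-\mathcal P)\mathcal Wh'\approx(I-\mathcal P)y^*\approx y^* .$$

Coordinate $g$ of $\mathcal Wv$ is $n^{-1/2}v^Tw_g$. With the bound on $\hat K$ in Lemma S4.1, this proves (a). Part (b) follows from (a), Lemma S4.1, $\|y^*\|_n=O_P(1)$ and $\sigma(\theta)>0$.

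Given $(\theta_1,\theta_2)$, the vectors $\xi_i(\varepsilon_{1i},\varepsilon_{2i})$ are i.i.d. and centered. Their coordinates are uncorrelated and their squared norms are uniformly integrable. By Lindeberg's theorem, $t_1^*$ and $t_2^*$ converge conditionally to independent normal variables with unit variances and means $\Delta(\theta_g)/\sigma(\theta_g)$. Exchangeability of the metabolites and (b) give $t_g-t_g^*=o_P(1)$ for fixed $g$. This proves the final assertion of the theorem.

For (c) we argue as in [9]. Let $\hat G(t)$ be the fraction of metabolites with $P$ value at most $t$. Let $\hat G_0(t)$ be the fraction that are null and have $P$ value at most $t$. The bivariate limit, Chebyshev's inequality and (b) give

$$\hat G_0(t)\to\Pi(b=0)\,t,\qquad \hat G(t)\to G(t)=\mathbb P\{|N+\Delta/\sigma|\ge\Phi^{-1}(1-t/2)\}$$

in probability, where $N\sim N(0,1)$ is independent of $\theta$. The convergence is uniform, since the functions are monotone and the limits are continuous.

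Because $\Pi(\Delta\ne0)>0$, Fatou's lemma gives $G(t)/t\to\infty$ as $t\to0$. The rejection threshold $\hat t=\max\{t:\hat G(t)\ge t/q\}$ is therefore bounded away from zero with probability tending to one. It satisfies $\hat G(\hat t)=\hat t/q$. So the false discovery proportion is $q\hat G_0(\hat t)/\hat t$, which tends to $q\,\Pi(b=0)$. ∎

## S5. A justification of Algorithm 5.1

**Proof of Theorem 5.1.** Let $\tilde{\mathcal W}$ be the dilation of $\tilde WH$, so that $\|\tilde{\mathcal W}-\mathcal M\|=O_P(\sqrt k)$. Take $h'$ as in (S4.1). We may assume it is supported on the samples and orthogonal to $1_n$, since restricting and centering it preserve both $h'\approx[\xi]$ and $\mathcal Mh'\approx0$.

*The initial contrast.* Let $\mathcal P_0$ be the spectral projection of $\tilde{\mathcal W}$ for the eigenvalues outside $[-\tau_n,\tau_n]$. Note that $\sqrt k\ll\tau_n\ll\sqrt n$. We have

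$$\|(I-\mathcal P_0)\mathcal M\|\le\tau_n+O_P(\sqrt k)=o_P(\sqrt n).$$

By (S3.1) and approximation, $(I-\mathcal P_0)[f]\approx0$ for every $f\in\mathcal R$. Also
$$\|\mathcal P_0h'\|_n\le\tau_n^{-1}\|\tilde{\mathcal W}h'\|_n=o_P(1).$$
Hence $v_0\approx[\xi]$.

*A basic inequality.* Divide the objective by $n$. Its value at $h'$ is at most $\|y^*\|_n+o_P(1)$, because the trimming can delete all altered rows.

Let $A$ be the set of rows that are neither altered nor deleted at $\tilde v$, so $|A^c|\le2k$. Let $I_A$ be the corresponding coordinate projection. Put $\chi=I_A\mathcal M\tilde v$ and $\rho=\|\tilde v-[\xi]\|_n$. Then

$$I_A\tilde{\mathcal W}\tilde v=\chi+I_A\mathcal N[\xi]+I_A\mathcal N(\tilde v-[\xi]),\tag{S5.1}$$

and the optimality of $\tilde v$ gives

$$\|\chi+I_Ay^*\|_n+(\tau-\tau_1)\rho\le\|y^*\|_n+o_P(1).\tag{S5.2}$$

In particular, $\rho$ and $\|\chi\|_n$ are $O_P(1)$.

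*The bias cannot cancel the noise.* Fix $\epsilon>0$. Let $V$ be the span of the left singular vectors of $M$ with singular values above $\epsilon\sqrt n$. By (F2), $\dim V=o_P(n)$.

Condition on all the $\vartheta_g$ and $z_i$. Then $V$ is fixed, and the $y_g^*$ are independent and centered, with sub-Gaussian norms at most $L=C(1+\|[\xi]\|_n)$. For a fixed subspace $U$, a $1/2$-net of its unit sphere with at most $5^{\dim U}$ points shows that the projection of $y^*$ onto $U$ has squared norm at most $CL^2(\dim U+t)$, with probability at least $1-2e^{-t}$.

There are $e^{o(n)}$ sets of at most $2k$ rows. By a union bound, the projection of $y^*$ onto $V+\mathbb R^{A^c}$ is $\approx0$, even though $A$ is random. This gives $I_Ay^*\approx y^*$. The vector $\chi$ lies within $\|\cdot\|_n$-distance $\epsilon\|\tilde v\|_n$ of $V+\mathbb R^{A^c}$, and $\epsilon$ is arbitrary, so also $\langle\chi,y^*\rangle_n=o_P(1)$.

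Inequality (S5.2) now reads

$$(\|\chi\|_n^2+\|y^*\|_n^2)^{1/2}+(\tau-\tau_1)\rho\le\|y^*\|_n+o_P(1).$$

This forces $\rho=o_P(1)$ and $\chi\approx0$. By (S5.1), $I_A\tilde{\mathcal W}\tilde v\approx y^*$. Since $|A^c|=o(p)$, Lemma S4.1 gives (b), and (c) follows as in Section S4. ∎

## S6. Properties of the imputed metabolite model

**Proof of Lemma 2.1.** Let $t=\mu+x\beta+c^T\ell$. The conditional mean of $w$ is $\varphi(t)$, and

$$\varphi'(t)=-\int(y-a)\pi(y)f'(y-t)\,dy .$$

On bounded sets, $\varphi$ and $\varphi'$ are bounded uniformly in $\vartheta$. Translation is continuous in polynomially weighted $L^1$ spaces, so $\varphi'$ and the conditional variance of $w$ are continuous in $t$.

The variance is positive because $f>0$ and $\pi$ is not almost everywhere zero. The sub-Gaussian bound follows from $|w|\le|y|+|a|$. Finally,

$$d_n=\sqrt n\{\varphi(\mu+c^T\ell+n^{-1/2}bx)-\varphi(\mu+c^T\ell)\}$$

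is uniformly bounded and tends to $bx\varphi'(\mu+c^T\ell)$. ∎

**Proof of Theorem 4.2.** We use the differentiation argument of [11]. With normal errors, $\varphi$ is entire. For a censored metabolite, $\varphi(t)/t$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$. So $\varphi$ is not a polynomial.

Let $h(c)$ be a nonzero square-integrable function. The function
$$\Gamma(\mu,\ell)=\int h(c)\varphi(\mu+c^T\ell)\,dP$$
is real analytic. If it vanished identically, differentiating in $\ell$ at $\ell=0$ would give
$$\varphi^{(|\alpha|)}(\mu)\int h(c)c^\alpha\,dP=0$$
for every $\mu$ and every multi-index $\alpha$. Then $h$ would be orthogonal to all polynomials, which is impossible because $c$ is bounded. Hence $\Gamma\ne0$ for Lebesgue-almost every $(\mu,\ell)$. The same holds with $\varphi'$ in place of $\varphi$.

For (a), take $h=\mathbb E(\xi\mid c)$. By the definition of $\xi$, $\Gamma=0$ for almost every metabolite, so $h=0$. Since $x-\xi$ is a function of $c$, we get $\xi=x-\mathbb E(x\mid c)$. The formula for $\Delta$ follows. It is nonzero by the preceding paragraph, applied to $\varphi'$ and $h=\operatorname{Var}(x\mid c)$.

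For (b), let $L(c)$ be the best affine predictor of $x$, and take $h=\mathbb E(x\mid c)-L(c)\ne0$. With the true factors, $\max_i|v_i-x_i+L(c_i)|=o_P(1)$. Given $\theta_g$, it follows that $n^{-1}v^Tw_g\to\Gamma(\mu_g,\ell_g)$ in probability, and this limit is almost surely nonzero. The denominator of $t_g$ is at most $\max_i|v_i|\,\|w_g\|=O_P(\sqrt n)$. ∎

## S7. A lower bound on the number of metabolites

**Proof of Theorem 6.1.** Extra rows can only help a test, so we may replace $p$ by $\max(p,\lceil\sqrt n\rceil)$. Choose increasing sample sizes $n_j$, with corresponding $p_j$, such that $(p_j/n_j)^{1/4}\le4^{-j}$. Set

$$\kappa_j=(n_jp_j)^{-1/4}\le4^{-j},\qquad\rho_j=2^{-j}.$$

*The model.* Let $x$ be uniform on $\{\pm1\}$. Given $x$, let the factors $c^{(j)}\in\{\pm1\}$, $j\ge1$, be independent with means $\rho_jx$. Let the loadings $\ell^{(j)}$ be independent and uniform on $[-1,1]$, and independent of $b$. Put

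$$w_{gi}=\sum_j\kappa_j\ell_g^{(j)}c_i^{(j)}+n^{-1/2}b_gx_i+\varepsilon_{gi},\qquad\varepsilon_{gi}\sim N(0,1).$$

The function $m$ is bounded. Since $\sum_j\rho_j^2<\infty$, Kakutani's theorem shows that the two conditional laws of $c$ given $x$ are equivalent. So $\operatorname{Var}(x\mid c)>0$ and Assumption 2.1 holds.

*Reduction to one factor.* Take $n=n_j$ and drop the index $j$. Reveal to the tester every other factor, every $b_g$ with $g\ge2$, and every loading except $\ell_1=\ell_1^{(j)}$. Given the $x_i$, the revealed variables are independent of $b_1$, $\ell_1$ and the $c_i=c_i^{(j)}$. After subtracting known terms, the data are the $x_i$ and

$$u_{1i}=n^{-1/2}b_1x_i+\kappa\ell_1c_i+\varepsilon_{1i},\qquad u_{gi}=\kappa\ell_gc_i+\varepsilon_{gi}\quad(g\ge2).$$

Let $\beta=b_0/\sqrt n$ and $\eta=\beta/(\kappa\rho)\le b_02^{-j}$. Shifting $\ell_1$ by $\eta$ changes its law by at most $\eta/2$ in total variation. It therefore suffices to show that the laws of the data under $(b_0,\ell_1)$ and $(0,\ell_1+\eta)$ merge, uniformly in the loadings.

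*Comparing the two laws.* Let $\hat c_i=\mathbb E(c_i\mid x_i,u_{2i},\dots,u_{pi})$. Given $x_i$, the mutual information between $c_i$ and $(u_{2i},\dots,u_{pi})$ is at most $p\kappa^2/2$. Pinsker's inequality gives

$$\mathbb E(\hat c_i-\rho x_i)^2\le p\kappa^2 .$$

The vector $(x_i,u_{2i},\dots,u_{pi})$ has the same law under both parameter values. Given this vector, $u_{1i}$ is a standard normal variable plus an independent shift, denoted $X$ under the first value and $X'$ under the second. For large $j$,

$$|X|,|X'|\le2\kappa,\qquad\mathbb EX-\mathbb EX'=(\beta/\rho)(\rho x_i-\hat c_i).$$

The conditional density under the first value, relative to $N(0,1)$, is

$$\mathbb Ee^{tX-X^2/2}=1+t\,\mathbb EX+O\{\kappa^2(1+t^2)e^{|t|}\},$$

and it is at least $e^{-|t|-1}$. The same holds for $X'$. The conditional $\chi^2$ divergence is therefore at most $C\{(\mathbb EX-\mathbb EX')^2+\kappa^4\}$. This also bounds the conditional Kullback–Leibler divergence. Summing over samples, the total Kullback–Leibler divergence is at most

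$$Cn(\beta^2\rho^{-2}p\kappa^2+\kappa^4)=C\{b_0^2\rho^{-2}(p/n)^{1/2}+p^{-1}\}\le C(b_0^24^{-j}+p_j^{-1}),$$

which tends to zero. By Pinsker's inequality, the total variation distance tends to zero along $(n_j)$. ∎
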